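# Depth and the Search Frontier in Geometric Robustness Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric verifiers certify a ReLU network on a ball by visiting the $K$ activation regions that meet it. GeoCert (Jordan et al., 2019) walks on the *neighborhood graph* of these regions and keeps its frontier in a queue. LayerCert (Lim et al., 2020) walks on a *hierarchical search graph* built from the layers. We ask how small the separators of these two graphs are. A grid in $\mathbb R^n$ suggests the answer $K^{1-1/n}$, but the true exponent depends on depth. For fixed $n\ge3$, $\ell_1$ or $\ell_\infty$ balls, and generic networks with $L$ hidden layers, the worst-case treewidth of the neighborhood graph is $K^{1-2^{-\Theta(L)}}$. The same holds for GeoCert's frontier under the best priority function. For $n=3$ the exponent is $1-\Theta(2^{-L})$, and the depth needed for treewidth $K/\mathrm{polylog}\,K$ is $(1+o(1))\log_2\log_2K$. In contrast, for $n=3$ the hierarchical search graph has treewidth $O(K^{7/8}\log^3K)$ at every depth.

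## 1. Introduction

Small changes to an input can change the prediction of a neural network (Szegedy et al., 2014). Exact verification asks whether the prediction is constant on a closed $\ell_p$ ball $B\subset\mathbb R^n$ around a point $x$. A ReLU network is affine on each activation region, so one can answer this by checking the $K$ regions that meet $B$.

GeoCert (Jordan et al., 2019) moves between regions across their faces. Its priority queue contains the *frontier*, that is, all faces between processed and unprocessed regions. Lim et al. (2020) observed that the regions form a nested hyperplane arrangement. Their LayerCert algorithm searches a hierarchical graph instead, which reduces the number and size of the convex programs solved.

In this paper we compare the two graphs themselves. Every frontier is a cut, so a small frontier requires small separators. Does the nested structure guarantee them, and how does the answer depend on the number $L$ of hidden layers? We prove three results for generic networks in fixed dimension.

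1. **Fixed depth forces small separators.** On an $\ell_1$ or $\ell_\infty$ ball, a random two-valued priority function keeps the frontier below $K^{1-\gamma^L/(2n+1)}$, up to logarithmic factors. Here $\gamma>0$ depends only on $n$, and $\gamma=1/2$ for $n=3$. The widths and weights are arbitrary.
2. **The saving decays exponentially with depth.** Three inputs suffice to make the treewidth of the neighborhood graph at least $K^{1-16\cdot2^{-L}}$, up to logarithmic factors. With $\log_2\log_2K+O(1)$ layers it is $K/\mathrm{polylog}\,K$.
3. **The hierarchical graph avoids this decay in three dimensions.** Its treewidth is $O(K^{7/8}\log^3K)$ for every $L$.

**Notation.** Logarithms are to base 2. The letter $C$ denotes a constant that depends at most on $n$ and may change between occurrences. Throughout, $n\ge2$ and $K\ge2$.

## 2. Related work

Most work on activation regions counts them (e.g., Serra et al., 2018; Hanin and Rolnick, 2019). Grigsby and Lindsey (2020) and Masden (2022) describe the polyhedral complex of a generic network. Gaines and Bi (2026) study the average degree and diameter of its adjacency graph, and Dhayalkar (2025) studies expansion in a related graph at random initialization. We know of no earlier separator theorem for deep networks with $n\ge3$. Enumeration by reverse search (Avis and Fukuda, 1996; Li et al., 2026) stores no frontier, and our lower bound does not restrict its memory.

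Planar graphs have separators of size $O(\sqrt K)$ (Lipton and Tarjan, 1979), which covers $n=2$ at every depth. Well-shaped meshes have separators of size $O(K^{1-1/n})$ (Miller et al., 1998). Convex cells alone are not enough, as the 4-polytopes of Joswig and Ziegler (2000) and Loiskekoski and Ziegler (2017) show. Our question is how much depth a network needs to produce such behavior.

The upper bounds use the sampling method of Clarkson and Shor (1989) and a charging argument of Seidel (1995). Convex approximations of low levels and planar separators also appear in Har-Peled et al. (2016). Our construction borrows the idea that three planar sheets with a common boundary can carry a graph with large separators (Galil et al., 1989; Dujmović et al., 2016). Its sequence of scales resembles that of Valiant's (1975) parallel maximum algorithm.

## 3. Search Graphs of ReLU Networks

### 3.1 Activation Regions

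Let $z_j(v)$ be the preactivation of hidden neuron $j$ at input $v$. An *activation pattern* $A$ assigns a sign $A_j\in\{-1,1\}$ to each neuron. Freezing the ReLUs according to $A$ turns $z_j$ into an affine function $z_j^A$. The region of $A$ is
$$R_A=\{v: A_jz_j(v)\ge0\ \forall j\}=\{v:A_jz_j^A(v)\ge0\ \forall j\}.$$
A *partial pattern* assigns signs to the first $l$ layers, and its *parent* omits layer $l$. Partial patterns with the same parent are *siblings*.

**Definition 3.1** (Search graphs). The *neighborhood graph* $G$ has a vertex for each pattern with $R_A\cap B\ne\emptyset$, and $K$ is its number of vertices. Two patterns are adjacent if they differ in one neuron and their regions share a point of $B$.

The *hierarchical search graph* $H$ has a vertex for each partial or full pattern whose region meets $B$. Siblings are adjacent under the same rule. Each set of siblings is joined to its parent by one edge.

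These are the graphs of Lim et al. (2020), restricted to regions and faces that meet $B$. The output layer plays no role in either.

**Definition 3.2** (Generic networks). Let $E$ range over $\mathbb R^n$ and, if $B$ is a polytope, the affine hulls of its faces. A network is *generic* if, for every $A$ and $E$, any set of functions $z_j^A$ with a common zero in $E$ has linearly independent gradients along $E$.

For any weights, almost all biases give a generic network. Indeed, for fixed $A$ the constant terms of the $z_j^A$ are a unitriangular linear image of the biases. A dependent system is solvable only when these terms satisfy a nontrivial affine equation.

The patterns whose regions contain a given point of $B$ form a subcube in $G$. Since there are finitely many regions and they are closed, *the regions meeting a connected subset of $B$ induce a connected subgraph*.

### 3.2 Frontiers and Separators

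**Definition 3.3** (Explorations). An *exploration* orders the vertices of $G$ so that each vertex after the first has an earlier neighbor. Its *width* is the largest number of edges between an initial segment and its complement.

When GeoCert exhausts $B$, it performs an exploration. Whatever the priority function, its queue at some point has at least as many entries as the width.

A *tree decomposition* of a graph assigns a bag of vertices to each node of a tree. Each vertex must occur in a nonempty subtree, and adjacent vertices must share a bag. The *treewidth* $\mathrm{tw}$ is the least possible maximum bag size minus one.

We use two standard facts. Every exploration has width at least $\mathrm{tw}(G)$. Every graph has a set of at most $\mathrm{tw}+1$ vertices whose removal leaves no component with more than half of the original vertices.

## 4. Exploring Activation Regions with a Small Frontier

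### 4.1 The Neighborhood Graph

Put $\gamma_0=1$, $\gamma_i=\gamma_{\lfloor i/2\rfloor}/(i+1)$ for $i\ge1$, and $\gamma=\gamma_{\lfloor n/2\rfloor}$. The sequence $\gamma_i$ is decreasing, and $\gamma=1/2$ for $n\le3$.

**Theorem 4.1** (Small frontiers). *Let $p\in\{1,\infty\}$. For every generic network with $L$ hidden layers and every starting region, there is an exploration of width at most*
$$C\,K^{1-\gamma^L/(2n+1)}(\log K)^{3n+1}.$$

To obtain the exploration, mark each neuron independently with probability $\rho$. Call an edge marked if its neuron is marked, and cross a marked edge only when no unmarked edge leads to a new region. This order is not by distance, so it serves verification at a fixed radius.

**Lemma 4.2** (Marking). *Take a subgraph of a hypercube with at most $K$ vertices, and mark each coordinate independently with probability $\rho\in(0,1]$. With probability at least $1/2$, both of the following hold:*

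- *At most $2\rho K\log K$ edges are marked.*
- *Vertices joined by an unmarked path have Hamming distance at most $D=\lceil4\rho^{-1}\ln K\rceil$.*

The main step is to show that few regions have nearly the same pattern. This is where the layers enter.

**Proposition 4.3** (Hamming balls). *Under the assumptions of Theorem 4.1, for every integer $D\ge0$, at most*
$$C(D+1)^{2n}K^{1-\gamma^L}(\log K)^n$$
*vertices of $G$ lie within Hamming distance $D$ of any given pattern.*

The planar case gives the intuition. If a new layer adds many sides to a polygon, then many of its lines cut off the same old corner. These lines cross pairwise and create quadratically many other regions. So one layer can raise the fraction of faces near a given pattern only to about its square root.

### 4.2 The Hierarchical Search Graph

**Theorem 4.4** (No loss with depth). *Let $n=3$ and $1\le p\le\infty$. Every generic network, of any depth, satisfies*
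$$\mathrm{tw}(H)\le C\,K^{7/8}(\log K)^3 .$$

The proofs for this section are in Appendix A.

## 5. Networks without Small Separators

**Theorem 5.1** (Large treewidth). *Let $n\ge3$ and $1\le p\le\infty$.*

1. *For every $L\ge5$ there are generic networks with $L$ hidden layers, arbitrarily large $K$, and*
$$\mathrm{tw}(G)+1\ \ge\ \frac{K^{1-2^{4-L}}}{C^L(\log K)^2}.$$
2. *There are generic networks with arbitrarily large $K$, $L=\log\log K+O(1)$, and $\mathrm{tw}(G)\ge K/(\log K)^C$.*

Let $\beta(n,L)$ be the infimum of the exponents $\beta$ such that $\mathrm{tw}(G)=O(K^\beta)$ over all generic networks with $n$ inputs and $L$ hidden layers.

**Corollary 5.2.** *For $n\ge3$ and $p\in\{1,\infty\}$,*
$$\frac{\gamma^L}{2n+1}\le1-\beta(n,L)\le16\cdot2^{-L}.$$
*The same bounds hold for the least width of an exploration. For fixed $b$, treewidth at least $K/(\log K)^b$ requires*
$$L\ge\frac{\log\log K-\log\log\log K-O(1)}{\log(1/\gamma)}.$$

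The last claim follows because Theorem 4.1 then forces $\gamma^L\log K=O(\log\log K)$. For $n=3$ it matches Theorem 5.1 to first order.

We now describe the construction and leave its analysis to Appendix B. We draw a de Bruijn graph with wires on three parabolic sheets that meet at both ends. A tangent to a parabola isolates one wire without crossing distant wires. Tangents to one sheet could still cross the wires of another. To prevent this, the sheets converge gradually, and we separate them by a coarse "fence" at each scale.

**Scales.** Let $r=L-4$ and let $m\ge1$ be an integer. For $0\le l\le r$ put $k_l=m(2^r-2^{r-l})$ and $\delta_l=2^{-k_l}$. Write $k=k_r$ and $\Gamma_j=2^{-j}\mathbb Z\cap[0,1]$. Then $\delta_0=1$ and
$$\delta_{l-1}/\delta_l^2=2^{m2^r}\qquad(1\le l\le r).\tag{1}$$

The network uses only three input coordinates $(u,w,t)$. Let $\phi(t)$ be even, continuous, and affine between consecutive integers, with
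$$\phi(0)=8,\qquad \phi(j+1)=8\cdot4^{-j}\quad(0\le j\le k),\qquad \phi=0\text{ on }[k+2,\infty).$$
For $0\le j\le k$, on the set $J_j=\{j\le|t|\le j+1\}$ we have $8\cdot4^{-j}\le\phi\le32\cdot4^{-j}$.

**Sheets.** By translating and scaling the input, assume that $B$ contains the box $[0,1]\times[-3,27]\times[-k-2,k+2]$, with any other coordinates zero. Define
$$\operatorname{mix}(f,g)=\max(f-\Lambda t,\;g+\Lambda t)-\Lambda|t|,$$
which always lies between $f$ and $g$. Let $(\sigma_c,\tau_c)$ be $(1,0),(2,0),(2,1)$ for $c=1,2,3$. Put $w_c=w-c\phi(t)$ and
$$\xi_c=\operatorname{mix}(u,\ \sigma_cu-\tau_c),\qquad \eta_c=\operatorname{mix}(w_c,\ \sigma_c^2w_c-2\sigma_c\tau_cu+\tau_c^2).$$
Choose $\Lambda$ so that $|f-g|\le\Lambda$ on $B$ for all six pairs of arguments. Also put $(\xi_0,\eta_0)=(u,w)$. For $0\le c\le3$ let
$$e_c=\xi_c^2-\eta_c,\qquad \ell_{c,a}=2a\xi_c-a^2-\eta_c=e_c-(\xi_c-a)^2 .$$
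The following properties are immediate from these formulas. The first three concern $c\ge1$.

- **(P1)** For each $t$, the map $(u,w)\mapsto(\xi_c,\eta_c)$ is a bijection of the plane, and its inverse is continuous in $(\xi_c,\eta_c,t)$. To invert it, solve first for $u$ and then for $w$.
- **(P2)** If $|\xi_c|,|\eta_c|<2$, then $|u|<2$ and $|w_c|<3$. If $\xi_c\in[0,1]$, then $u\in[0,1]$.
- **(P3)** In $B$, for $t\le-\frac12$ we have $\xi_c=u$ and $e_c=e_0+c\phi$. For $t\ge\frac12$ we have $\xi_c=\sigma_cu-\tau_c$ and $e_c=\sigma_c^2(e_0+c\phi)$.
- **(P4)** If $\xi_c\in[0,1]$ and $\ell_{c,a}\le0$ for all $a\in\Gamma_j$, then $e_c\le4^{-j}$.

**Gates.** We pass the inputs and all computed values forward through neurons that are positive throughout $B$. Call $Z\subseteq B$ *available* after a layer if it is the zero set in $B$ of an affine combination $h_Z$ of that layer's outputs, with $h_Z\ge0$ on $B$. Intersections of available sets are available. A neuron $z$ makes $\{z\le0\}\cap B$ available.

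To *gate* a function $f$ by $Z$ is to use the preactivation $f-Mh_Z$ with $M>0$. This is at most $f$ on $B$ and equals $f$ on $Z$. By compactness, a large $M$ makes it negative on the part of $B$ outside any prescribed open neighborhood of $Z$.

**The network.** The *auxiliary* neurons are as follows.

- Layer 1 contains $t-j$ for the integers $|j|\le k+2$, and three neurons that make $X_0=B\cap\{0\le u\le1,\ w\ge0\}$ available. It thus provides $\phi$ and all the conditions on $|t|$ used below.
- Layer 2 contains six neurons that compute the $\xi_c$ and $\eta_c$.
- Layer 3 contains twelve neurons for the conditions $(\xi_c,\eta_c)\in[0,1]^2$.

The other neurons come in *families*, with one neuron for each point $a$ of a grid. All neurons of a family have the same gate and the same $M$. In the table, $1\le l\le r$ and $c\in\{1,2,3\}$.

| Family | Function | Grid | Gate | Layer |
|---|---|---|---|---|
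| backbone $l$ | $\ell_{0,a}$ | $\Gamma_{k_l}$ | $X_{l-1}$ | $l+1$ |
| fence $(c,j)$, $k_{l-1}<j\le k_l$ | $\ell_{c,a}$ | $\Gamma_j$ | $X_l\cap J_j$ | $l+2$ |
| sheet $(c,l)$ | $\ell_{c,a}$ | $\Gamma_{k_l}$ | $Y_{c,l}$ | $l+3$ |
| marker $c$ | $\ell_{c,a}+4^{-k}/2$ | $\Gamma_k$ | $Y_c$ | $r+4$ |

The gates are defined as follows. Each is available in the layer before it is used.

- $X_l$ consists of the points of $X_{l-1}$ where all neurons of backbone $l$ are nonpositive.
- $Y_{c,l}$ consists of the points of $X_l$ with $|t|\le k_l+1$ and $(\xi_c,\eta_c)\in[0,1]^2$ where the fences $(c,j)$, $j\le k_l$, and the sheets $(c,l')$, $l'<l$, are nonpositive.
- $Y_c$ consists of the points of $X_r$ with $|t|\le k+2$ and $(\xi_c,\eta_c)\in[0,1]^2$ where all fences and sheets with index $c$ are nonpositive.

We choose the constants $M$ layer by layer, as in Lemma B.1. Finally we perturb the biases slightly to make the network generic.

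## 6. Conclusion

On polyhedral balls in fixed dimension, a fixed number of layers forces strongly sublinear separators in the neighborhood graph. For $n\ge3$ the guarantee weakens exponentially with depth, and only a polylogarithmic saving can remain at depth of order $\log\log K$. With three inputs, LayerCert's graph keeps a polynomial saving at every depth.

The networks of Section 5 are wide, with at least $2^k$ neurons. Theorem 4.1 does not extend to round balls, where one layer of disjoint caps makes $G$ a star. We leave open whether its treewidth consequence extends to them, the exact value of $\beta(n,L)$, and the behavior of $H$ for $n\ge4$.

## References

- Avis, D. and Fukuda, K. Reverse search for enumeration. *Discrete Appl. Math.* 65, 1996.
- Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- Dhayalkar, S. Discrete functional geometry of ReLU networks via ReLU transition graphs. arXiv:2509.03056, 2025.
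- Dujmović, V., Sidiropoulos, A., and Wood, D. Layouts of expander graphs. *Chicago J. Theoret. Comput. Sci.*, 2016.
- Gaines, B. and Bi, J. Characterizing the discrete geometry of ReLU networks. *ICLR*, 2026.
- Galil, Z., Kannan, R., and Szemerédi, E. On 3-pushdown graphs with large separators. *Combinatorica* 9, 1989.
- Grigsby, J. E. and Lindsey, K. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. arXiv:2008.09052, 2020.
- Hanin, B. and Rolnick, D. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.
- Har-Peled, S., Kaplan, H., and Sharir, M. Approximating the $k$-level in three-dimensional plane arrangements. *SODA*, 2016.
- Hart, S. A note on the edges of the $n$-cube. *Discrete Math.* 14, 1976.
- Jordan, M., Lewis, J., and Dimakis, A. Provable certificates for adversarial examples: Fitting a ball in the union of polytopes. *NeurIPS*, 2019.
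- Joswig, M. and Ziegler, G. Neighborly cubical polytopes. *Discrete Comput. Geom.* 24, 2000.
- Li, W. et al. Exact and asymptotically complete robust verification of neural networks via Ising solvers. arXiv:2603.00408, 2026.
- Lim, C. H., Urtasun, R., and Yumer, E. Hierarchical verification for adversarial robustness. *ICML*, 2020.
- Lipton, R. and Tarjan, R. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.
- Loiskekoski, L. and Ziegler, G. Simple polytopes without small separators. *Israel J. Math.* 221, 2017.
- Masden, M. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.
- Miller, G., Teng, S.-H., Thurston, W., and Vavasis, S. Geometric separators for finite-element meshes. *SIAM J. Sci. Comput.*, 1998.
- Seidel, R. The upper bound theorem for polytopes: An easy proof of its asymptotic version. *Comput. Geom.* 5, 1995.
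- Serra, T., Tjandraatmadja, C., and Ramalingam, S. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.
- Szegedy, C. et al. Intriguing properties of neural networks. *ICLR*, 2014.
- Valiant, L. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975.

## A. Proofs of the Upper Bounds

We repeatedly use the fact that $b$ vertices of a hypercube span at most $\frac12b\log b$ edges (Hart, 1976).

### A.1 Lemmas on Nested Arrangements

Let $p\in\{1,\infty\}$. An *$l$-layer cell* is a nonempty set obtained by choosing the relative interior of a face of $B$ (possibly $B$ itself) and prescribing a sign in $\{-1,0,1\}$ for every neuron of the first $l$ layers.

Each cell is a relatively open polytope, and the relative interiors of the faces of its closure are again $l$-layer cells. The neurons of layer $l+1$ are affine on its closure. Genericity gives three further properties.

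- At most $n$ neurons vanish at any point. Hence a cell lies in the closure of at most $C$ cells with the same number of layers.
- The neurons of layer $l+1$ that vanish at a point of an $l$-layer cell have independent gradients along that cell. We can therefore give them any signs by moving slightly within it.
- Every vertex of $G$ is the sign vector of an $L$-layer cell.

Let $T$ be the number of $L$-layer cells. It also bounds the number of $l$-layer cells for every $l$.

**Lemma A.1.** $K\le T\le CK(\log K)^n$.

*Proof.* The first inequality is the third property above. For the second, replacing the zero signs of a cell in all possible ways gives a subcube of dimension at most $n$ in the vertex set of $G$. This subcube and a face of $B$ determine the cell.

Let $q_i$ count the $i$-dimensional subcubes. Those with a given set of $i$ free coordinates form at most $K$ vertices of a smaller hypercube. Every $(i+1)$-dimensional subcube is an edge of such a set. Thus $q_{i+1}\le q_i\log K$, and $q_0=K$. ∎

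Fix a pattern $A^*$, a layer $l$, and a nonempty collection $\mathcal P$ of $(l-1)$-layer cells that is closed under taking faces. For $P\in\mathcal P$ and sets $I\subseteq S$ of neurons in layer $l$, define
$$P(I,S)=\{v\in P:\ z_j(v)=0\ (j\in I),\quad A^*_jz_j(v)>0\ (j\in S\setminus I)\}.$$
For fixed $S$, call a nonempty set of this form a *piece of order $|I|$*. Let $a_i(S)$ count the pieces of order $i$.

**Lemma A.2.** *For $1\le i\le n$ we have $a_i(S)\le C\big(a_{\lfloor i/2\rfloor}(S)+a_{i+1}(S)\big)$.*

*Proof.* Take a piece $P(I,S)$ of order $i$ and a vertex of its closure. This vertex is a piece $P'(I',S)$ with $I'\supseteq I$. If $I'\neq I$, choose $j\in I'\setminus I$. By independence, $P'(I\cup\{j\},S)$ is nonempty.

So the closure of our piece contains either a piece of order $i+1$ or a one-point piece of order $i$. Each piece lies in the closure of at most $C$ others. It remains to show that there are at most $2a_{\lfloor i/2\rfloor}(S)$ one-point pieces of order $i$.

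Let $\{v\}=P(I,S)$ be one of them. Then $\dim P=i$, and the functions $A_j^*z_j$, $j\in I$, are affine coordinates on $P$. Fix a generic linear functional $\psi$, the same for all pieces. On $P$ it has the form
$$\psi=\psi(v)+\sum_{j\in I}\lambda_jA^*_jz_j,\qquad\lambda_j\ne0.$$
Remove from $I$ a set of $\lceil i/2\rceil$ indices whose coefficients have the same sign, leaving $I''$. Then $P(I'',S)$ is a piece of order $\lfloor i/2\rfloor$, and $v$ is the unique minimizer or the unique maximizer of $\psi$ on its closure. Each piece arises in this way from at most two points $v$. ∎

**Lemma A.3.** *Let $\theta=|\mathcal P|/T$. Then $a_i(S)\le CT\theta^\gamma$ for all $i$ and $S$.*

*Proof.* Let $\alpha_i=\max_Sa_i(S)$. Then $\alpha_0\le T\theta$ and $\alpha_{n+1}=0$.

Form $S'$ by keeping each element of $S$ independently with probability $q$. If $P(I,S)$ is nonempty and $I\subseteq S'$, then $P(I,S')$ is nonempty. Hence $\mathbb E\,a_i(S')\ge q^ia_i(S)$.

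At most $T$ pairs $(P,I)$ have a common zero of the $z_j$, $j\in I$, in $P$. This is because each such pair gives an $l$-layer cell in $P$ whose zero set in layer $l$ is exactly $I$. Hence $\mathbb E\,a_{i+1}(S')\le q^{i+1}T$. Applying Lemma A.2 to $S'$ and taking expectations gives
$$\alpha_i\le C\big(q^{-i}\alpha_{\lfloor i/2\rfloor}+qT\big)\qquad(0<q\le1).$$

With $q=\theta^{\gamma_i}$, induction gives $\alpha_i\le CT\theta^{\gamma_i}$. This proves the claim for $i\le\lfloor n/2\rfloor$. For larger $i$, use $\alpha_i\le C(\alpha_{\lfloor i/2\rfloor}+\alpha_{i+1})$ and downward induction from $\alpha_{n+1}=0$. ∎

*Proof of Proposition 4.3.* Call a cell *near* if at most $D$ of its nonzero signs disagree with the given pattern $A^*$. Faces of near cells are near. Let $N_l$ count the near $l$-layer cells, so $N_0\le C$. We may assume that every $N_l$ is positive.

Let $\mathcal P$ consist of the near $(l-1)$-layer cells. Sample a set $S$ of neurons from layer $l$, each with probability $q=1/(D+1)$. A near one-point $l$-layer cell lies in some $P\in\mathcal P$, and is the only point of $P$ at which its zero neurons vanish. It is therefore a piece whenever $S$ contains its zero neurons in layer $l$ and none of its disagreeing ones. This has probability at least
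$$q^n(1-q)^D\ge(D+1)^{-n}/3.$$

By Lemma A.3, there are at most $C(D+1)^nT(N_{l-1}/T)^\gamma$ such points. Every near cell has one in its closure, so
$$N_l/T\le C(D+1)^n(N_{l-1}/T)^\gamma .$$
Since $1+\gamma+\gamma^2+\dots\le2$, iteration gives $N_L\le C(D+1)^{2n}T^{1-\gamma^L}$, with $C$ independent of $L$. Lemma A.1 finishes the proof. ∎

### A.2 Main Proofs

*Proof of Lemma 4.2.* The expected number of marked edges is at most $\frac12\rho K\log K$. By Markov's inequality, the first claim fails with probability at most $1/4$.

Vertices joined by an unmarked path agree on all marked coordinates. For a pair at Hamming distance greater than $D$, this has probability at most $(1-\rho)^D\le K^{-4}$. Summing over pairs gives at most $1/8$. ∎

*Proof of Theorem 4.1.* Take a marking as in Lemma 4.2. The exploration finishes each component of the unmarked subgraph before it enters another. Its frontier therefore consists of marked edges and edges within one component. By Proposition 4.3, the width is at most
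$$2\rho K\log K+C(D+1)^{2n}K^{1-\gamma^L}(\log K)^{n+1}.$$
Take $\rho=K^{-\gamma^L/(2n+1)}$. ∎

For Theorem 4.4 we use two known results.

- A planar graph with $b$ vertices has treewidth $O(\sqrt b)$, as a consequence of Lipton and Tarjan (1979).
- A set of $b$ points in $\mathbb R^3$ has $O(bD^2)$ nonempty subsets of size at most $D$ that are cut off by open halfspaces (Clarkson and Shor, 1989).

*Proof of Theorem 4.4.* The edges of $H$ between levels are bridges, so it suffices to treat one set of siblings. It has at most $K$ members. By genericity, they are sign vectors of open regions of one arrangement of planes in $\mathbb R^3$.

Apply Lemma 4.2 and consider one unmarked component. Choose a point $q_A$ in each of its open regions, and put the origin at one of these points. Let $S_A$ be the set of planes that separate $q_A$ from the origin. Then $|S_A|\le D$.

Let $Q$ be the convex hull of the points $q_A$ and a small tetrahedron around the origin. It has at most $K+4$ vertices, each beyond at most $D$ planes. The vertices beyond any one plane induce a connected subgraph of the graph of $Q$.

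Triangulate the facets of $Q$ by diagonals. The resulting planar graph has a tree decomposition with bags of size $O(\sqrt K)$. For a node $\nu$ of the tree, let $\Pi_\nu$ be the set of planes beyond which some vertex of its bag lies. Then $|\Pi_\nu|=O(D\sqrt K)$, and each plane occurs in a subtree.

Put $A$ in a new bag at $\nu$ if $S_A\subseteq\Pi_\nu$. We check that this is a tree decomposition of the component.

- The nodes containing $A$ form an intersection of subtrees, or the whole tree if $S_A=\emptyset$.
- This intersection is nonempty. The ray from the origin through $q_A$ leaves $Q$ through a triangle, and every plane of $S_A$ has a vertex of that triangle beyond it. Some original bag contains the whole triangle.
- Adjacent siblings have nested sets $S_A$, so they share a bag.

Write each plane as $\langle y,\cdot\rangle=1$. Then $S_A$ corresponds to the points $y$ with $\langle y,q_A\rangle>1$. By the Clarkson–Shor bound, each new bag has size $O(D^3\sqrt K)$.

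Finally, join the decompositions of all components and add the endpoints of the marked edges to every bag. The bags have size $O(\rho K\log K+D^3\sqrt K)$. Take $\rho=K^{-1/8}$. ∎

## B. Proof of the Lower Bound

### B.1 Counting the Regions

We first analyze the network before its biases are perturbed. A neuron is *alive* at a point of $B$ if its preactivation there is nonnegative. A family is alive if one of its neurons is. We write $s$ for the spacing of a family's grid and call $\xi_c$ its *center*. Backbone families have index $c=0$.

**Lemma B.1.** *The gating constants can be chosen so that, wherever neuron $a$ of a family is alive, the following inequalities hold.*

| Family | Inequalities |
|---|---|
| backbone $l$ | $(u-a)^2\le e_0<2\delta_{l-1}^2$, $\quad\lvert u\rvert<2$ |
| fence $(c,j)$ | $(\xi_c-a)^2\le e_c<400s^2$, $\quad e_0<2s^2$, $\quad\phi<33s^2$, $\quad j-\frac12<\lvert t\rvert<j+\frac32$ |
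| sheet $(c,l)$ | $(\xi_c-a)^2\le e_c<\min(2\delta_{l-1}^2,\phi/4)$, $\quad\lvert\xi_c\rvert,\lvert\eta_c\rvert<2$ |
| marker $c$ | $(\xi_c-a)^2\le e_c+s^2/2<400s^2$, $\quad e_0<2s^2$, $\quad\lvert\xi_c\rvert,\lvert\eta_c\rvert<2$ |

*Proof.* The weak inequalities hold because gating only decreases a function. The strict inequalities define open sets, so it suffices to check them on the gates.

*Backbone.* On $X_0$ we have $e_0\le1$. By (P4), we have $e_0\le\delta_l^2$ on $X_l$.

*Fence.* On the gate, $e_0\le s^2$ and $\phi\le32s^2$. By (P3), $e_c\le4(1+96)s^2$.

*Sheet.* A point of $Y_{c,l}$ lies in some $J_j$ with $0\le j\le k_l$, and there
$$e_c\le4^{-j}\le\phi/8.$$
For $j=0$ this follows from $(\xi_c,\eta_c)\in[0,1]^2$. For $j\ge1$ the point lies in the gate of fence $(c,j)$, so it follows from (P4). If $j\ge k_{l-1}$, we get $e_c\le\delta_{l-1}^2$. Otherwise the point lies in $Y_{c,l-1}$, and (P4) applied to sheet $(c,l-1)$ gives the same bound.

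*Marker.* On $Y_c$ we have $e_0\le s^2$. If $|t|\le k+1$, the point lies in $Y_{c,r}$, and (P4) gives $e_c\le s^2$. Otherwise $\phi\le8s^2$, and (P3) gives $e_c\le100s^2$. ∎

**Lemma B.2.** *At every point of $B$, all alive backbone and sheet families have the same index $c$. If $|t|\le\frac12$, all alive families have the same index.*

*Proof.* Suppose $|t|\ge\frac12$. An alive backbone requires $e_0\ge0$. By (P3), an alive sheet with index $c$ requires $\phi>0$ and
$$0\le e_0+c\phi<\phi/4.\tag{2}$$
These four conditions are mutually exclusive.

Now suppose $|t|\le\frac12$. No fence is alive. An alive backbone requires $w\le u^2<4$. By (P2), an alive sheet or marker with index $c$ requires $|w-8c|<3$. These conditions are also mutually exclusive. ∎

Call a family *broad* at a point if it has an alive neuron $a$ with $|\xi_c-a|\ge20s$. By Lemma B.1, only backbone and sheet families can be broad.

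**Lemma B.3.** *If backbone $i$ or a sheet $(c,i)$ is broad at a point, then no other family is broad there, and every alive family has spacing at least $\delta_i$.*

*Proof.* Taking $c=0$ for the backbone, we have
$$400\delta_i^2\le e_c<2\delta_{i-1}^2.$$
By Lemma B.2, any other alive backbone or sheet family has the same index. Its level $l$ cannot exceed $i$, since that would give $e_c<2\delta_i^2$. If $l<i$, then $e_c<2\delta_l^2$, so it is not broad. It remains to bound the spacing $s$ of alive fences and markers.

If $c=0$, the condition $e_0<2s^2$ gives $s>\delta_i$.

If $c\ge1$, then $\phi>1600\delta_i^2$. An alive fence has $\phi<33s^2$, so $s>\delta_i$. An alive marker $c'$ would have $|e_{c'}|<400\delta_i^2$, which excludes $c'=c$. For $c'\ne c$, Lemma B.2 forces $|t|>\frac12$. Then (2) and (P3) give $|e_{c'}|\ge3\phi/4>1200\delta_i^2$. So no marker is alive. ∎

**Proposition B.4.** *The network has at most $C^rk\,2^{m2^r}$ patterns whose regions meet $B$. Each of them has at most $120$ positive marker neurons.*

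*Proof.* Given a pattern $A$, choose $v\in R_A\cap B$. Only neurons alive at $v$ can be positive in $A$. Each marker family has at most 40 of these, which proves the second claim. For the first, we encode $A$ by the following data.

1. Record the signs of the auxiliary neurons, and whether $t<-\frac12$, $|t|\le\frac12$, or $t>\frac12$. There are $O(k)$ choices. They leave only $O(1)$ fence families that can be alive.

2. Record which families are alive and which one, if any, is broad. There are at most $C^r$ choices. Let $i$ be the level of the broad family, or $i=r$ if there is none. All alive families have spacing at least $\delta_i$.

3. If some family is alive, record the center of the first one to within $\delta_i$. It lies in $[-20,21]$, so there are $O(1/\delta_i)$ choices. By (P3) and Lemma B.2, this determines the centers of all alive families to within $2\delta_i$.

4. Each of the $O(r)$ alive families that is not broad now has only $O(1)$ neurons that can be positive. Record their signs, with at most $C^r$ choices in total.

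5. If there is a broad family, its preactivations at $v$ have the form $b^2-(\xi_c-a)^2$ for a single number $0\le b<2\delta_{i-1}$. Record $b$ to within $\delta_i$, and then the $O(1)$ signs that remain undetermined. There are $O(\delta_{i-1}/\delta_i)$ choices.

The neurons that pass values forward are always positive, so these data determine $A$. The bound follows from (1). ∎

### B.2 Main Proof

*Proof of Theorem 5.1.* Let $s=2^{-k}$ and $a\in\Gamma_k\setminus\{1\}$. For $c=1,2,3$, define the *wire* $(c,a)$ by
$$(\xi_c,\eta_c)=(a,a^2),\qquad |t|\le k+2,$$
with any unused coordinates zero. By (P1) and (P2), it is a path in $B$. By (P3), it runs from $(a,a^2,-k-2)$ to $(b,b^2,k+2)$, where $b=(a+\tau_c)/\sigma_c$.

Let $W_a$ be the union of these three wires and the arc
$$\{(u,u^2,k+2):a\le u\le a+s/2\}.$$
This set is compact and connected, since the wires share their first point and wire $(1,a)$ ends on the arc.

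*Each region meets few of the sets $W_a$.* On wire $(c,a)$ we have $0\le u\le1$ and $w\ge u^2$, by (P2) and (P3). Hence the wire lies in $X_r$. Every function $\ell_{c,a'}$ is nonpositive on it, so it also lies in $Y_c$. Neuron $a$ of marker $c$ therefore equals $s^2/2$ along the wire. In the same way, the arc lies in $Y_1$, and neuron $a$ of marker 1 is at least $s^2/4$ on it.

Now perturb the biases to make the network generic. A sufficiently small perturbation keeps these marker values positive. It also creates no new pattern in $B$, because $R_A\cap B=\emptyset$ is equivalent to the open condition
$$\max_{v\in B}\min_jA_jz_j^A(v)<0.$$
So Proposition B.4 still applies. A region meeting $W_a$ has a positive marker neuron labelled $a$, and hence each region meets at most 120 of the sets $W_a$. In particular,
$$2^k/120\le K\le C^rk\,2^{m2^r}.\tag{3}$$

*The sets $W_a$ carry a de Bruijn graph.* Write $a=0.a_1\cdots a_k$ in binary. For $\tau\in\{0,1\}$, one wire of $W_a$ ends on the arc of $W_{a'}$, where $a'=0.\tau a_1\cdots a_{k-1}$. These pairs $a,a'$ are the edges of the binary de Bruijn graph $\mathcal D_k$.

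Take a tree decomposition of $G$, and replace each region by the labels $a$ of the sets $W_a$ that it meets. The regions meeting $W_a$ induce a connected subgraph, and intersecting sets $W_a,W_{a'}$ meet a common region. We therefore obtain a tree decomposition of $\mathcal D_k$, so
$$\mathrm{tw}(\mathcal D_k)+1\le120\,(\mathrm{tw}(G)+1).$$

We finish with the standard routing argument. Join each ordered pair of vertices of $\mathcal D_k$ by the $k$-step walk that shifts in the digits of the target. Each vertex lies on at most $(k+1)2^k$ of these $4^k$ walks. A set whose removal leaves components of size at most $2^{k-1}$ must meet at least half of the walks. Hence
$$\mathrm{tw}(G)+1\ge\frac{2^k}{240(k+1)}.\tag{4}$$

We have $k=m2^r(1-2^{-r})$, and (3) gives $k=O(\log K)$. For fixed $r$ and $m\to\infty$, (3) and (4) prove part 1.

For part 2, take $m=1$ and $r\to\infty$. Then $k=2^r-1$, and (3) becomes $2^k/120\le K\le k^{O(1)}2^k$. Thus $L=\log\log K+O(1)$, and (4) gives $\mathrm{tw}(G)\ge K/(\log K)^C$ for large $r$. ∎
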